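# Automatic Classes, Unique Indices and Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

An uncountable automatic class is a family of languages of finite strings which is indexed by ω-strings and has a Büchi recognizable membership relation. We show that these classes, which were introduced for inductive inference, describe all ω-automatic equivalence relations. For every such relation $E$ one can compute an automatic class in which two indices are $E$-equivalent if and only if their languages differ in finitely many strings. Hence every quotient definable in Büchi's monadic theory of the natural numbers embeds definably into a product of copies of $\mathcal P(\omega)$ and $\mathcal P(\omega)/\mathrm{Fin}$.

From this normal form we obtain a dichotomy. Either $E$ has an ω-regular set of representatives, or a substitution of two blocks for the letters $0$ and $1$ embeds eventual equality into $E$. Deciding which case holds is PSPACE-complete. In particular, every ω-automatic linear order has an injective presentation.

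The same dichotomy governs learning. If a hypothesis space described by ω-automata is learnable from any Borel source of data, then its hypotheses can be represented by the languages of an automatic class which is vacillatorily learnable from text.

## 1 Introduction

In the model of Gold [9], a learner reads a list of the elements of a language and converges to a finite name for it. Jain, Luo, Semukhin and Stephan [13] extended this model to uncountable classes $\{L_\alpha\}_{\alpha\in I}$. Their indices are ω-strings, and the relation $x\in L_\alpha$ is recognized by an ω-automaton. The learner receives an index and a text, and has to settle in the limit whether they belong to the same language. They proved that this is possible exactly when the class satisfies the tell-tale condition of Angluin [1].

Automata on ω-strings can name many other objects, such as sets of ω-strings, sets of reals and elements of quotient algebras. In each case there is an automatic set $I$ of names and an automatic equivalence relation $E$ which holds between names of the same object. Most of these objects have no texts. It is therefore natural to ask how much is lost by considering only languages of finite strings. Which pairs $(I,E)$ admit learning from data of some kind, and which of them come from automatic classes?

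These questions lead to a basic problem about ω-automata: when can an automaton select one name for each object? For finite strings, one takes the length-lexicographically least name. For finite trees, quotients can also be eliminated, as Colcombet and Löding [8] showed. For ω-strings, Kuske and Lohrey [16] observed that the relation $E_0$ of eventual equality has no automatic set of representatives. Hjorth, Khoussainov, Montalbán and Nies [12] found an ω-automatic structure without any injective presentation.

The closest positive result is due to Bárány, Kaiser and Rubin [2], who showed that automatic representatives exist when $E$ has countably many classes. When there are uncountably many, their argument produces a Cantor set on which $E$ is contained in $E_0$. This does not distinguish equality, which has automatic representatives, from $E_0$, which has none. Löding and Spinrath [17] studied the related problem of deciding whether $E$ has finitely many classes.

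We solve the problem for arbitrary $E$. Our main theorem says that every automatic equivalence relation on ω-strings has the form

$$\alpha\,E\,\beta\iff L_\alpha\text{ and }L_\beta\text{ differ in finitely many strings}$$

for an automatic indexing $\{L_\alpha\}_{\alpha\in I}$. Thus the classes of [13] are universal once finitely many anomalies are tolerated, in the sense of Case and Smith [6]. It follows that $E$ has an automatic complete invariant consisting of two ω-strings, one compared by equality and the other by eventual equality. In model-theoretic terms, $\mathcal P(\omega)/\mathrm{Fin}$ is the only sort that must be added to Büchi's theory in order to eliminate imaginaries.

We then show that exactly one of two things happens. Either $E$ has an automatic set of representatives, or there are strings $u,v_0,v_1$ with $|v_0|=|v_1|$ such that $z\mapsto uv_{z(0)}v_{z(1)}\cdots$ embeds $E_0$ into $E$. We call such a triple a *switch*. The model for this statement is the Glimm–Effros dichotomy of Harrington, Kechris and Louveau [11]. On its positive side, that theorem supplies a Borel complete invariant, which in general does not give even a Borel set of representatives. Here we obtain an automaton that recognizes a set of representatives, and an algorithm that finds it.

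The difficulty in the main theorem is that an $E$-class may be uncountable and far from closed, while any choice made by an automaton depends on the name it is reading. We attach to each class a countable family of closed sets in which the class is comeagre, and we do so independently of the name. The prefixes of a closed set form a language of finite strings, and this brings us into the setting of [13].

The table below lists the results for an automatic equivalence relation $E$.

| Property of $E$ | Condition | Theorem |
|---|---|---|
| Equality up to finitely many anomalies in an automatic class | Always | 4.1 |
| Identifiable within countable lists, from an automatic source | Always | 7.4 |
| Equality of languages in an automatic class | No switch | 5.2 |
| Has an automatic set of representatives | No switch | 5.2 |
| Has a Borel complete invariant | No switch | 5.2 |
| **BC**-learnable from some Borel source | No switch | 7.2 |

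Each condition is necessary and sufficient. Theorem 5.3 gives the complexity of testing for a switch, and Section 6 contains the consequences for ω-automatic structures.

## 2 Preliminaries

Alphabets are finite, nonempty and linearly ordered. For an ω-string $\alpha$ we write $\alpha[m,n)$ for $\alpha(m)\cdots\alpha(n-1)$, and $\alpha[n,\infty)$ for the tail from position $n$. For ω-strings, $\alpha=^*\beta$ means that they differ at finitely many positions. For sets, $L=^*L'$ means that the symmetric difference is finite. The relation $=^*$ on $\{0,1\}^\omega$ is denoted by $E_0$.

A relation on ω-strings is *automatic* if a Büchi automaton recognizes it when reading the arguments in parallel. Finite strings are padded with $\#^\omega$, and a number $n$ is identified with $0^n$. A function is automatic if its graph is. A *deterministic Muller automaton* has a state set $Q$, a total transition function and a table $\mathcal F\subseteq\mathcal P(Q)$. It accepts if the set of states visited infinitely often belongs to $\mathcal F$.

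**Fact 2.1** (Büchi [5], McNaughton [18]; see [4])**.** *A relation that is first-order definable from automatic relations is automatic. Every automatic relation is recognized by a deterministic Muller automaton, and so is Borel. These constructions are effective, and first-order sentences about automatic relations are decidable.*

**Fact 2.2** (Siefkes [21]; see also [7])**.** *From an automatic relation $R$ one can compute an automatic function $f$ with domain $\{\alpha:\exists\beta\,R(\alpha,\beta)\}$ such that $R(\alpha,f(\alpha))$ holds on this domain.*

Runs are ω-strings, so definitions may quantify over runs as well as over strings and positions. They may also compare tails that start at the same position, and replace a prefix by another prefix of the same length. No definition below shifts a string.

**Definition 2.3** (Based on [13])**.** A family $\{L_\alpha\}_{\alpha\in I}$ of subsets of $\Gamma^*$ is an *automatic indexing* if $I\subseteq\Sigma^\omega$ and $\{(x,\alpha):\alpha\in I,\ x\in L_\alpha\}$ are automatic. Its range is an *automatic class*. Its *index equivalence* is the relation $L_\alpha=L_\beta$ on $I$.

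**Definition 2.4.** Let $E$ be an automatic equivalence relation on a nonempty set $I$, and write $[\alpha]$ for the class of $\alpha$. A *transversal* is a subset of $I$ that meets every class exactly once. The relation $E$ is *smooth* if there is a Borel map $b:I\to\{0,1\}^\omega$ such that $\alpha E\beta$ if and only if $b(\alpha)=b(\beta)$.

**Example 2.5.** Any automatic relation $R$ names the ω-languages $X_\alpha=\{\gamma:R(\alpha,\gamma)\}$, and $X_\alpha=X_\beta$ is an automatic equivalence relation. If $R(\alpha,\gamma)$ says that the binary strings $\alpha$ and $\gamma$ have infinitely many $1$'s in common positions, then this relation is $E_0$.

Besides the Baire category theorem, we use the following results.

**Fact 2.6** (See [14, Theorems 8.38, 8.47 and 19.1])**.**

1) *A Borel map between Polish spaces has a continuous restriction to some dense $G_\delta$ set.*
2) *A Borel subset of $\Sigma^\omega$ that is closed under $=^*$ is meagre or comeagre. Consequently, $E_0$ is not smooth.*
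3) *Given countably many comeagre relations on $\{0,1\}^\omega$, there is a set $P$ of size continuum such that each relation holds of all tuples of distinct elements of $P$ of the appropriate length.*

The next lemma is a variant of the counting argument of Kuske and Lohrey [16]. For finite strings $u,v_0,v_1$ with $|v_0|=|v_1|\geq1$, the *block map* of $(u,v_0,v_1)$ is

$$\pi(z)=u\,v_{z(0)}v_{z(1)}v_{z(2)}\cdots\qquad(z\in\{0,1\}^\omega).$$

**Lemma 2.7.** *From automatic functions $f,g$ on $I$ one can compute a number $c$ such that one of the following holds:*

a) *for every $x$, the set $\{g(\alpha):f(\alpha)=x\}$ meets at most $c$ classes of $=^*$;*

b) *there is a block map $\pi$ into $I$ such that $f\circ\pi$ is constant, and $g(\pi(z))=^*g(\pi(z'))$ if and only if $z=^*z'$.*

*Proof.* Take a deterministic Muller automaton for $\{(\alpha,f(\alpha),g(\alpha)):\alpha\in I\}$, and let $c=|Q|\cdot|\mathcal F|$. If a) fails, then it accepts triples $(\alpha_i,x,y_i)$ for $0\le i\le c$, with $y_i\neq^*y_j$ whenever $i\ne j$. Let $\rho_i$ be the run on the $i$-th triple, and let $F_i$ be its set of infinitely often visited states.

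For each $n$, two of the pairs $(\rho_i(n),F_i)$ coincide. Hence there are $i\neq j$ and a state $q$ such that $F_i=F_j$ and $\rho_i(n)=\rho_j(n)=q$ for infinitely many $n$. Choose two such times $m<n$ so that each of the two runs visits exactly the states of $F_i$ between them, and so that $w_0=y_i[m,n)$ differs from $w_1=y_j[m,n)$.

Let $\pi$ be the block map of $(\alpha_i[0,m),\alpha_i[m,n),\alpha_j[m,n))$. For every $z$, the automaton accepts

$$\big(\pi(z),\ \ x[0,m)\,x[m,n)^\omega,\ \ y_i[0,m)\,w_{z(0)}w_{z(1)}\cdots\big).$$

This gives b). □

## 3 Canonical Codes

We first show that an automaton can replace an index of a language by a code that depends only on the language. The starting point is the observation, used throughout [13], that a fixed index sorts the finite strings into boundedly many classes. Our code describes the minimal automaton with advice for the language, as in the Myhill–Nerode theorem of Kruckman, Rubin, Sheridan and Zax [15].

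**Theorem 3.1.** *From an automatic indexing $\{L_\alpha\}_{\alpha\in I}$ one can compute automatic functions $\kappa$ and $\lambda$ on $I$ such that*

1) $L_\alpha=L_\beta\iff\kappa(\alpha)=\kappa(\beta)$;
2) $L_\alpha=^*L_\beta\iff\lambda(\alpha)=\lambda(\beta)$ *and* $\kappa(\alpha)=^*\kappa(\beta)$.

*Proof.* Write $u^{-1}L=\{w:uw\in L\}$, and call this a residual of level $|u|$. Let $M$ be a deterministic Muller automaton for the indexing, with $c$ states. For fixed $\alpha$ and $|u|=n$, the residual $u^{-1}L_\alpha$ is determined by the state of $M$ after reading $(u,\alpha[0,n))$. So $L_\alpha$ has $k_n\le c$ residuals of level $n$. List them as $R_{n,1},\dots,R_{n,k_n}$, in the order of the lexicographically least strings of length $n$ that produce them.

The $n$-th letter of $\kappa(\alpha)$ records

- the number $k_n$;
- for each $i\le k_n$ and $a\in\Gamma$, the number $j$ with $a^{-1}R_{n,i}=R_{n+1,j}$;
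- the set of those $i$ for which $R_{n,i}$ contains the empty string.

There are finitely many possible letters. For each of them, its occurrence at position $n$ is a first-order property of $\alpha$ and $n$. Thus $\kappa$ is automatic. The code depends only on $L_\alpha$, and its tail from position $n$ determines the list $R_{n,1},\dots,R_{n,k_n}$. Taking $n=0$ proves 1).

For 2), consider the automatic indexing

$$P_\alpha=\{(u,v):|u|=|v|\text{ and }u^{-1}L_\alpha=^*v^{-1}L_\alpha\}$$

of languages over $\Gamma\times\Gamma$. Let $\lambda$ be its code, as in 1).

Suppose that $L_\alpha=^*L_\beta$. Then $P_\alpha=P_\beta$, so $\lambda(\alpha)=\lambda(\beta)$. Also $u^{-1}L_\alpha=u^{-1}L_\beta$ for all sufficiently long $u$, so $\kappa(\alpha)=^*\kappa(\beta)$.

Conversely, suppose that $P_\alpha=P_\beta=P$ and that $\kappa(\alpha)$ and $\kappa(\beta)$ agree from position $m$ on. Then both languages have the same list $R_1,\dots,R_k$ of residuals of level $m$. Let $i_1<\dots<i_r$ be those $i$ for which $R_i$ is not a finite variant of an earlier member of the list.

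The relation $P$ partitions $\Gamma^m$ into $r$ classes. Order them by their least elements. By the way the residuals were listed, every $u$ in the $j$-th class satisfies

$$u^{-1}L_\alpha=^*R_{i_j}=^*u^{-1}L_\beta .$$

As there are only finitely many strings of length at most $m$, we get $L_\alpha=^*L_\beta$. □

## 4 The Normal Form

In this section we prove the main theorem. The first part of the proof replaces a given relation by one with countable classes. The second part describes a countable class by a language, up to finitely many strings.

**Theorem 4.1.** *From an automatic equivalence relation $E$ on $I\subseteq\Sigma^\omega$ one can compute an automatic indexing $\{L_\alpha\}_{\alpha\in I}$ and automatic functions $f,g$ on $I$ such that, for all $\alpha,\beta\in I$,*

$$\alpha\,E\,\beta\iff L_\alpha=^*L_\beta\iff f(\alpha)=f(\beta)\text{ and }g(\alpha)=^*g(\beta).$$

*Proof.* We begin with some notation for nonempty closed sets $K\subseteq\Sigma^\omega$. Let $T(K)$ be the set of finite prefixes of members of $K$; it determines $K$. For $u\in T(K)$ let $K_u=\{\xi:u\xi\in K\}$. The sets $uK_u$ form a base for the topology of $K$. Put

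$$\mathrm{Res}_n(K)=\{K_u:u\in T(K),\ |u|=n\},\qquad \mathrm{Sat}(K)=\{\gamma:\exists\beta\in K\ (\gamma=^*\beta)\}.$$

The finite set $\mathrm{Res}_n(K)$ determines both $\mathrm{Res}_{n+1}(K)$ and $\mathrm{Sat}(K)$.

Write $K\approx K'$ if $\mathrm{Res}_n(K)=\mathrm{Res}_n(K')$ for some $n$, and hence for all larger $n$. This is an equivalence relation, and equivalent sets have the same saturation $\mathrm{Sat}$. Each $\approx$-class is countable, because a set $K'\approx K$ is specified by a number $n$ and a partial map from $\Sigma^n$ to $\mathrm{Res}_n(K)$.

Call $K$ *recurrent* if $uK_u\approx K$ for every $u\in T(K)$.

**Lemma 4.2.** *Let $K$ and $K'$ be recurrent.*

a) *If $K\cap\mathrm{Sat}(K')$ is nonmeagre in $K$, then $\mathrm{Sat}(K)\subseteq\mathrm{Sat}(K')$.*

b) *If $\mathrm{Sat}(K)=\mathrm{Sat}(K')$, then $K\approx K'$.*

*Proof of Lemma 4.2.* The set $\mathrm{Sat}(K')$ is the union of the countably many closed sets $vK'_u$ with $u\in T(K')$ and $|v|=|u|$. Under the hypothesis of a), one of them contains a set $wK_w$ with $w\in T(K)$, and we may take $|w|\ge|v|$. Then $w=vw'$ for some $w'$, and $K_w\subseteq K'_{uw'}$. So for $n\geq|w|$, every member of $\mathrm{Res}_n(wK_w)$ is contained in a member of $\mathrm{Res}_n(K')$. Since $K$ is recurrent, we obtain:

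$(*)$ for all large $n$, every member of $\mathrm{Res}_n(K)$ is contained in a member of $\mathrm{Res}_n(K')$.

This implies a).

Under the hypothesis of b), the Baire category theorem gives $(*)$ in both directions. Take $n$ large, and let $K_u$ be maximal under inclusion in $\mathrm{Res}_n(K)$. There are $u',u''$ of length $n$ with $K_u\subseteq K'_{u'}\subseteq K_{u''}$. By maximality $K_u=K'_{u'}$. Therefore $K\approx uK_u\approx u'K'_{u'}\approx K'$, and Lemma 4.2 is proved.

We now find recurrent sets in which a given class is comeagre. The construction adapts the familiar fact that a generic run in a strongly connected automaton visits all its states infinitely often (compare Staiger [23]). In our situation the transition graph changes with time, because it depends on an index.

Fix a deterministic Muller automaton $A$ for $E$, with states $Q$ and table $\mathcal F$. Let $\rho_{\alpha,\gamma}(n)$ be its state after $n$ letters of $(\alpha,\gamma)$. Consider a pair with $\alpha E\beta$. Put $\rho=\rho_{\alpha,\beta}$, let $F\in\mathcal F$ be the set of states that $\rho$ visits infinitely often, and let $m_0$ be least such that $\rho(n)\in F$ for all $n\geq m_0$.

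For $p,q\in F$ and $m\le n$, write $(p,m)\leadsto(q,n)$ if there is $v\in\Sigma^{n-m}$ such that $A$ goes from $p$ to $q$ on $(\alpha[m,n),v)$ using only states of $F$. This relation depends only on $\alpha$ and $F$. For $m_0\le m\le n$ define

$$\begin{aligned}B(n)&=\{q\in F:(q,n)\leadsto(\rho(n'),n')\text{ for some }n'\ge n\},\\ R_m(n)&=\{q\in B(n):(\rho(m),m)\leadsto(q,n)\}.\end{aligned}$$

Both sets contain $\rho(n)$. Using $(\rho(n),n)\leadsto(\rho(n+1),n+1)$, we get

$$B(n)=\{p\in F:(p,n)\leadsto(q,n+1)\text{ for some }q\in B(n+1)\},\tag{1}$$

and therefore

$$R_m(n+1)=\{q\in B(n+1):(p,n)\leadsto(q,n+1)\text{ for some }p\in R_m(n)\}.\tag{2}$$

If $m\le m'\le n$, then $R_{m'}(n)\subseteq R_m(n)$. By (2), once these sets are equal they remain equal for all larger $n$.

Say that $m\ge m_0$ is *settled* for $(\alpha,\beta)$ if for every $m'\ge m$ there is $n\geq m'$ with $R_{m'}(n)=R_m(n)$. A settled number exists. Otherwise there would be $m_0<m_1<\dots<m_{|Q|}$ such that $R_{m_{i+1}}(n)\subsetneq R_{m_i}(n)$ for all $n\ge m_{i+1}$. At $n=m_{|Q|}$ this gives a strictly decreasing chain of $|Q|+1$ nonempty subsets of $Q$, which is impossible.

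For $\alpha E\beta$ and settled $m$, the set

$$K(\alpha,\beta,m)=\{\gamma:\gamma[0,m)=\beta[0,m)\text{ and }\rho_{\alpha,\gamma}(n)\in B(n)\text{ for all }n\ge m\}$$

is called an *$\alpha$-piece*. It is closed and contains $\beta$.

**Lemma 4.3.** *Let $\alpha\in I$.*

a) *For every $\alpha$-piece $K$, the set $[\alpha]\cap K$ is comeagre in $K$.*

b) *Every $\alpha$-piece is recurrent.*

c) *The $\alpha$-pieces lie in finitely many $\approx$-classes.*

*Proof of Lemma 4.3.* Let $K=K(\alpha,\beta,m)$. All runs in this proof have $\alpha$ on the first track.

Suppose that $u$ extends $\beta[0,m)$ and that its run is in $B(j)$ at each time $j$ with $m\le j\le|u|$. By the definition of $B(|u|)$, we can extend $u$, staying within $F$, until its run meets $\rho$. After that we can continue with the tail of $\beta$. By (1), every state on the way belongs to the corresponding set $B(j)$. Thus $u$ extends to a member of $K$ whose run eventually equals $\rho$.

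The strings $u$ just considered are therefore exactly the members of $T(K)$ of length at least $m$. By (2), those of length $n$ reach exactly the states of $R_m(n)$. If $u$ reaches $q$ at time $n$, then $K_u$ is the set

$$X(q,n)=\{\xi:\text{for all }j,\text{ the run from }q\text{ on }(\alpha[n,\infty),\xi)\text{ is in }B(n+j)\text{ after }j\text{ steps}\}.$$

Consequently,

$$\mathrm{Res}_n(K)=\{X(q,n):q\in R_m(n)\}\qquad(n\ge m).\tag{3}$$

a) The members of $K$ whose run visits each state of $F$ infinitely often form a $G_\delta$ set. It is dense in $K$ by the extension argument above. The run on any such $\gamma$ stays in $F$ from time $m$ on, so $A$ accepts $(\alpha,\gamma)$.

b) Given $u\in T(K)$, extend it to $u'\in T(K)$ of some length $m'\geq m$ whose run ends in $\rho(m')$. The extensions of $u'$ in $T(K)$ of length $n$ reach exactly the states of $R_{m'}(n)$. As $m$ is settled, this set equals $R_m(n)$ for large $n$. For such $n$,

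$$\mathrm{Res}_n(K)=\mathrm{Res}_n(u'K_{u'})\subseteq\mathrm{Res}_n(uK_u)\subseteq\mathrm{Res}_n(K).$$

c) Take more than $|\mathcal F|\cdot4^{|Q|}$ pieces $K(\alpha,\beta,m)$. For every large $n$, two of them have the same triple $(F,B(n),R_m(n))$. Hence some fixed two have the same triple for infinitely many $n$. These two have the same relation $\leadsto$. Equation (1) determines $B(n)$ from $B(n+1)$, so they have the same $B(n)$ for all large $n$. They then have the same sets $X(q,n)$ for all large $n$, and by (3) they are $\approx$-equivalent. Lemma 4.3 is proved.

Different members of a class may have quite different pieces. The next step selects countably many pieces in a way that depends only on the class.

**Lemma 4.4.** *There is an automatic function $h$ on $I$ such that $h(\alpha)=h(\beta)$ implies $\alpha E\beta$, and $h$ takes only countably many values on each class.*

*Proof of Lemma 4.4.* For a class $C$, let $\mathcal K(C)$ consist of all $\alpha$-pieces for all $\alpha\in C$. Call $K\in\mathcal K(C)$ *maximal* if $\mathrm{Sat}(K)$ is not properly contained in the saturation of another member of $\mathcal K(C)$.

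Fix $\alpha\in C$. By Lemma 4.3 c), there are $\alpha$-pieces $K_1,\dots,K_r$ such that every $\alpha$-piece is $\approx$-equivalent to one of them. Each $\beta\in C$ belongs to an $\alpha$-piece, so

$$C\subseteq\mathrm{Sat}(K_1)\cup\dots\cup\mathrm{Sat}(K_r).$$

Now take any $K\in\mathcal K(C)$. Since $C\cap K$ is comeagre in $K$, some $\mathrm{Sat}(K_i)\cap K$ is nonmeagre in $K$. Lemma 4.2 a) gives $\mathrm{Sat}(K)\subseteq\mathrm{Sat}(K_i)$.

It follows that maximal pieces exist: take a $K_i$ whose saturation is maximal among those of $K_1,\dots,K_r$. It also follows that every maximal $K$ satisfies $\mathrm{Sat}(K)=\mathrm{Sat}(K_i)$ for some $i$. Then $K\approx K_i$ by Lemma 4.2 b). Thus $C$ has only countably many maximal pieces.

Distinct classes have no piece in common, since two disjoint sets cannot both be comeagre in a nonempty compact space.

The definitions of $\leadsto$, $B$, $R_m$ and settledness are first-order in the sense of Section 2. So the relations $\gamma\in K(\alpha',\beta,m)$ and $\gamma\in\mathrm{Sat}(K(\alpha',\beta,m))$ are automatic. Quantification over pieces is quantification over the triples that define them. Hence the relation

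$$\alpha E\alpha',\quad \alpha'E\beta,\quad m\text{ is settled for }(\alpha',\beta),\quad K(\alpha',\beta,m)\text{ is maximal}$$

is automatic. By Fact 2.2, choose such a triple $(\alpha',\beta,m)$ as an automatic function of $\alpha$, and let $K^\alpha$ be its piece. Then $\{T(K^\alpha)\}_{\alpha\in I}$ is an automatic indexing. Let $h$ be its code from Theorem 3.1, part 1). Since $h(\alpha)=h(\beta)$ if and only if $K^\alpha=K^\beta$, Lemma 4.4 is proved.

**Lemma 4.5.** *Let $E'$ be an automatic equivalence relation on $D\subseteq\Delta^\omega$ whose classes are countable. Then there is an automatic indexing $\{H_\alpha\}_{\alpha\in D}$ such that $\alpha E'\beta$ if and only if $H_\alpha=^*H_\beta$.*

*Proof of Lemma 4.5.* Here $[\alpha]$ denotes the $E'$-class of $\alpha$. Apply Lemma 2.7 to the two projections on the set $E'$. Alternative b) would give an uncountable class. So every class meets at most $c$ classes of $=^*$. By Fact 2.2 there are automatic functions $b_1,\dots,b_c$ such that each $b_i(\alpha)$ lies in $[\alpha]$, and every member of $[\alpha]$ is eventually equal to some $b_i(\alpha)$. Let

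$$S_n(\alpha)=\{b_i(\alpha)[n,\infty):1\le i\le c\}.$$

For each $n$ and each $\xi\in S_n(\alpha)$, put into $H_\alpha$ the string $w\langle j,a,j'\rangle$ of length $n+1$ defined as follows.

- The string $w$ is lexicographically least in $\Delta^n$ such that $w\xi\in[\alpha]$.
- The letter $a$ is the first letter of $\xi$, say $\xi=a\xi'$.
- The numbers $j$ and $j'$ are the lexicographic ranks of $\xi$ in $S_n(\alpha)$ and of $\xi'$ in $S_{n+1}(\alpha)$.

The triple $\langle j,a,j'\rangle$ is a single letter from a finite alphabet. The definition is first-order, so the indexing is automatic.

If $\alpha E'\beta$, then the $b_i(\alpha)$ and the $b_i(\beta)$ represent the same classes of $=^*$. Thus $S_n(\alpha)=S_n(\beta)$ for all large $n$. As $[\alpha]=[\beta]$, the languages $H_\alpha$ and $H_\beta$ agree on all sufficiently long strings.

Conversely, suppose that they agree on all strings of length greater than $m$. For each $n\geq m$, the last letters of their strings of length $n+1$ form the graph of a map $j\mapsto(a,j')$. Starting with rank $1$ at level $m$ and following these maps spells out the least member of $S_m(\alpha)$. It also spells out the least member of $S_m(\beta)$. Call this common string $\xi$. Both languages contain a string $w\langle1,a,j'\rangle$ with the same $w\in\Delta^m$. Then $w\xi\in[\alpha]\cap[\beta]$, so $\alpha E'\beta$. Lemma 4.5 is proved.

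To finish, take $h$ from Lemma 4.4 and put

$$E'=\{(h(\alpha),h(\beta)):\alpha E\beta\}.$$

The images of distinct $E$-classes are disjoint and countable. So $E'$ is an automatic equivalence relation on $h(I)$ with countable classes, and $\alpha E\beta$ if and only if $h(\alpha)E'h(\beta)$. Let $L_\alpha=H_{h(\alpha)}$, with $H$ from Lemma 4.5. Theorem 3.1, applied to this indexing, gives $f=\lambda$ and $g=\kappa$. Every automaton used has been obtained effectively. □

**Remark 4.6.** 1) Code letters by tuples of bits. Then Theorem 4.1 gives a definable injection of $I/E$ into $\mathcal P(\omega)^k\times(\mathcal P(\omega)/\mathrm{Fin})^l$ for some $k$ and $l$.

2) Neither function can be omitted. The function $g$ is needed because $E_0$ is not smooth. The function $f$ is needed already for equality on $\{0,1\}^\omega$. Indeed, suppose that $g$ is automatic and that $g(\alpha)=^*g(\beta)$ only if $\alpha=\beta$. Then both alternatives of Lemma 2.7 fail for the functions $(\alpha,\beta)\mapsto\alpha$ and $(\alpha,\beta)\mapsto g(\beta)$ on the set $E_0$.

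## 5 Unique Indices

With the normal form in hand, the existence of automatic representatives becomes a question about the fibres of $f$. Either each fibre contains boundedly many classes, or some fibre contains a copy of $E_0$.

**Definition 5.1.** A *switch* for an equivalence relation $E$ on $I$ is a triple $(u,v_0,v_1)$ whose block map $\pi$ takes values in $I$ and satisfies

$$\pi(z)\,E\,\pi(z')\iff z=^*z'.$$

**Theorem 5.2.** *The following conditions on an automatic equivalence relation $E$ are equivalent:*

1) *$E$ has an automatic transversal.*
2) *$E$ is the index equivalence of an automatic indexing.*
3) *$E$ is smooth.*
4) *$E$ has no switch.*

*From an automaton for $E$ one can compute either an automaton for a transversal or a switch.*

*Proof.* 1) ⇒ 2). The function $s$ that sends $\alpha$ to its representative is automatic. Let $L_\alpha$ be the set of finite prefixes of $s(\alpha)$.

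2) ⇒ 3). For each finite string $x$, the set $\{\alpha:x\in L_\alpha\}$ is Borel. So the characteristic function of $L_\alpha$ is a Borel complete invariant.

3) ⇒ 4). Composing a Borel complete invariant with the block map of a switch would make $E_0$ smooth.

4) ⇒ 1). Take $f,g$ from Theorem 4.1 and apply Lemma 2.7. Alternative b) gives a switch, so a) holds. Thus each fibre $f^{-1}(x)$ is a union of at most $c$ classes of $E$. By Fact 2.2, there are automatic functions $a_1,\dots,a_c$ on $f(I)$ such that $a_1(x),\dots,a_c(x)$ lie in $f^{-1}(x)$ and meet all its classes. Define

$$s(\alpha)=a_i(f(\alpha))\quad\text{for the least }i\text{ with }a_i(f(\alpha))\,E\,\alpha.$$

The function $s$ is automatic and satisfies $s(\alpha)E\alpha$. It is constant on each class, because $f$ is. Its range is an automatic transversal.

Alternative a) is a first-order sentence, so we can decide whether it holds. If it does, the construction above is effective. If it does not, we search through all triples for a switch. The test for a given triple is effective, as it compares $E_0$ with the automatic relation $\pi(z)E\pi(z')$. □

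The decision can be made without constructing the normal form.

**Theorem 5.3.** *Given a nondeterministic Büchi automaton that recognizes an equivalence relation on its domain, it is PSPACE-complete to decide whether this relation has an automatic transversal.*

*Proof.* Let $A$ be the automaton and $Q$ its set of states. The *profile* of a pair $(v,v')$ of strings of equal length records, for all $p,q\in Q$, whether $A$ can go from $p$ to $q$ on $(v,v')$, and whether it can do so through an accepting state. Profiles have polynomial size and can be updated letter by letter.

Guess $u$, and then guess $v_0,v_1$ in parallel, storing only the profiles of $(u,u)$ and of the four pairs $(v_a,v_b)$. From these profiles build a Büchi automaton with states $Q\times\{0,1\}$ for the relation $\pi(z)E\pi(z')$. It starts in the states reachable on $(u,u)$. On the letter $(a,b)$ it simulates $A$ on $(v_a,v_b)$, and its extra bit records a passage through an accepting state.

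The triple is a switch if and only if this automaton recognizes $E_0$. Equivalence of Büchi automata can be tested in polynomial space [22]. The upper bound follows from Theorem 5.2 and Savitch's theorem.

For the lower bound, we reduce from universality of a nondeterministic finite automaton $N$ over $\{a,b\}$, which is PSPACE-complete [19]. On $\{a,b\}^*\{0,1\}^\omega$ define

$$wz\,E\,w'z'\iff w=w'\text{ and }(w\in L(N)\text{ or }z=^*z').$$

This is an equivalence relation, and it has a Büchi automaton of size linear in that of $N$. If $N$ is universal, then $\{a,b\}^*0^\omega$ is a transversal. If $N$ rejects $w$, then $(w,0,1)$ is a switch. □

**Remark 5.4.** Theorem 5.2 fails for automata on infinite trees. Consider the pairs $(X,x)$ with $x\in X\subseteq\{0,1\}^*$, and call two pairs equivalent if they have the same $X$. This relation is smooth and is recognized by a tree automaton. A recognizable transversal would be a monadic second-order definable choice function on the binary tree. By Gurevich and Shelah [10], there is no such function.

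## 6 Injective Presentations

An *ω-automatic presentation* of a relational structure consists of an automatic set $I$, automatic relations on $I$, and an automatic congruence $E$ whose quotient is isomorphic to the structure. It is *injective* if $E$ is equality. Restricting a presentation to an automatic transversal makes it injective. We show that when this is impossible, the reason is visible in the structure itself.

A subset of a structure is *totally indiscernible* if any two tuples of distinct elements from it, of the same length, satisfy the same first-order formulas.

**Theorem 6.1.** *Suppose that a structure has no totally indiscernible subset of size continuum. Then every ω-automatic presentation of it can be effectively restricted to an injective one.*

*Proof.* Suppose that the congruence of some presentation has no automatic transversal. By Theorem 5.2 it has a switch, with block map $\pi$. For each formula $\varphi(x_1,\dots,x_n)$ let

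$$Z_\varphi=\{(z_1,\dots,z_n):\varphi([\pi(z_1)],\dots,[\pi(z_n)])\text{ holds}\}.$$

This set is a continuous preimage of an automatic relation, so it is Borel. It is closed under finite changes in each coordinate. By part 2) of Fact 2.6, either $Z_\varphi$ or its complement is comeagre.

Apply part 3) of Fact 2.6 to these countably many comeagre relations, obtaining a set $P$. When $\varphi$ is $x_1=x_2$, the set $Z_\varphi$ is $E_0$, which is meagre. So the elements $[\pi(z)]$ with $z\in P$ are pairwise distinct. Each formula has a constant truth value on tuples of distinct such elements. They form a totally indiscernible set of size continuum, contrary to the hypothesis. □

**Corollary 6.2.** *Every ω-automatic linear order has an injective ω-automatic presentation. The same holds for partial orders without antichains of size continuum, for tournaments, and for all ω-automatic expansions of these structures.*

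*Proof.* An asymmetric relation cannot hold between two distinct members of a totally indiscernible set. □

Theorem 6.1 also includes the result of [2] that countable ω-automatic structures have injective presentations.

## 7 Learning from Arbitrary Data

We return to the question of how general the model of [13] is. We allow any objects named by automata, any Borel way of supplying data about them, and learners that need not be recursive. It turns out that every hypothesis space learnable under these conditions is already realized by an automatic class that is learnable from text.

**Definition 7.1** (Based on [13])**.** A *hypothesis space* is a pair $(I,E)$, where $E$ is an automatic equivalence relation on $I$. A *source* is a Borel map $t:I\to\omega^\omega$. A *learner* receives an index and a stream of data. It outputs an infinite sequence of automata, each after reading finitely many data.

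The learner **BC**-*learns* $(I,E)$ from $t$ if, for all $\alpha,\beta\in I$, all but finitely many of the automata $A$ output on index $\alpha$ and stream $t(\beta)$ satisfy

$$A\text{ accepts }\alpha\iff\alpha E\beta.$$

In the model of [13], the relation $E$ is the index equivalence of $\{L_\alpha\}_{\alpha\in I}$, and the learner is recursive. It must succeed on every *text* for $L_\beta$, that is, on every enumeration of $L_\beta$ with pauses allowed. Such a learner is vacillatory (**FEx**) if it outputs finitely many different automata on each of these inputs. It is explanatory (**Ex**) if its outputs converge.

The *tell-tale condition* [1] requires each $L$ in the class to have a finite subset $D$ such that no $L'$ in the class satisfies $D\subseteq L'\subsetneq L$. By [13, Theorems 3.1 and 4.1], an automatic class with this property is **FEx**-learnable in every automatic indexing and **Ex**-learnable in some automatic indexing.

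**Theorem 7.2.** *The following conditions on a hypothesis space $(I,E)$ are equivalent:*

1) *Some learner, recursive or not,* **BC***-learns $(I,E)$ from some source.*
2) *$E$ has no switch.*
3) *$E$ is the index equivalence of an automatic indexing $\{L_\alpha\}_{\alpha\in I}$ that is* **FEx***-learnable from text.*

*In this case the indexing can be chosen so that its restriction to an automatic transversal is* **Ex***-learnable with at most one mind change.*

*Proof.* 1) ⇒ 2). Suppose that a learner succeeds from $t$, and that $\pi$ is the block map of a switch. By Fact 2.6, the restriction of $t\circ\pi$ to some dense $G_\delta$ set $G$ is continuous. Intersecting the countably many images of $G$ under finite bit flips, we may assume that $G$ is closed under $=^*$.

Fix $z\in G$ and give the learner the index $\alpha=\pi(z)$. Let $U_k$ be the set of streams on which its $k$-th output exists and accepts $\alpha$. This set is open. As the learner is correct,

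$$\{z':z'=^*z\}=\Big\{z'\in G:\ t(\pi(z'))\in\bigcap_n\bigcup_{k\geq n}U_k\Big\}.$$

The right side is a $G_\delta$ subset of $\{0,1\}^\omega$, while the left side is countable and dense. This contradicts the Baire category theorem.

2) ⇒ 3). Theorem 5.2 gives an automatic transversal $J$. Let $L_\alpha$ be the set of finite prefixes of the representative of $\alpha$. The index equivalence is $E$. No language in the class properly contains another, so the tell-tale condition holds, and the indexing is **FEx**-learnable.

For indices $\alpha\in J$, a learner can output an automaton that accepts everything until it sees a datum that is not a prefix of $\alpha$. From then on it outputs an automaton that rejects everything. This proves the last assertion.

3) ⇒ 1). Let the $n$-th entry of $t(\beta)$ be the $n$-th finite string if that string belongs to $L_\beta$, and a pause otherwise. This is a Borel map, and $t(\beta)$ is a text for $L_\beta$. □

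By Theorem 5.3, it is PSPACE-complete to decide whether a hypothesis space is learnable from some source. For instance, no source allows one to learn the family of ω-languages at the end of Example 2.5.

For the classes of [13] themselves, repeated indices can always be avoided.

**Corollary 7.3.** *Every automatic indexing can be restricted to a one-to-one automatic indexing of the same class. Every automatic class that satisfies the tell-tale condition is* **Ex***-learnable in a one-to-one automatic indexing.*

*Proof.* The first statement is the implication 2) ⇒ 1) of Theorem 5.2. For the second, apply it to an indexing in which the class is **Ex**-learnable. The same learner works for the restriction. □

Finally, one form of identification is possible even when there is a switch. In the setting of Rossegger, Slaman and Steifer [20], the learner receives a countable list of candidates and must converge to the position of one that is equivalent to the target. The connection between such learning and eventual equality was developed by Bazhenov, Cipriani and San Mauro [3].

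With the indices themselves as data, this task can be impossible for an automatic relation with two classes. For example, one cannot decide in the limit whether a binary string contains infinitely many $1$'s. The normal form shows that an automatic change of names always removes the obstacle.

**Theorem 7.4.** *For every hypothesis space $(I,E)$ there are an automatic function $t$ on $I$ and a recursive learner with the following property. If the learner has access to $t(\beta)$ and to a list $t(\alpha_0),t(\alpha_1),\dots$, where $\beta E\alpha_i$ for some $i$, then it converges to such an $i$.*

*Proof.* Let $t(\alpha)=(f(\alpha),g(\alpha))$, with $f,g$ from Theorem 4.1, and fix a recursive enumeration of $\omega\times\omega$. At step $s$ the learner finds the first pair $(i,m)$ such that

- $f(\beta)$ and $f(\alpha_i)$ agree at all positions $n<s$;
- $g(\beta)$ and $g(\alpha_i)$ agree at all positions $n$ with $m\le n<s$.

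It then outputs $i$.

By the assumption on the list, some pair passes this test at every step. A pair that fails once fails at all later steps. So the search converges to the first pair $(i,m)$ that never fails. For this pair $f(\beta)=f(\alpha_i)$ and $g(\beta)=^*g(\alpha_i)$, and hence $\beta E\alpha_i$. □
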